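# Any Mask Above the Dimension: Exact Fourier Reconstruction of Local Factor Models with Finitely Many Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors that mask an image in the Fourier domain need a mask from which normal images can be reconstructed and anomalous images cannot. We prove that, for a broad class of random textures, there is a sharp threshold in the measure of the mask that does not depend on its shape. The class consists of factor models on $\mathbb Z^D$ that are shift-equivariant functions of i.i.d. noise, with unobserved local loadings from a finite dictionary and factors of finite variance and finite entropy rate. It contains convolutional sparse coding and stride-one ReLU generators with Gaussian input. Let $d$ be the rank of the loadings per pixel. Every measurable mask of measure greater than $d$ determines the infinite image almost surely, and no mask of measure less than $d$ does. For open masks, the reconstruction extends to large finite images with small noise and arbitrary defects of bounded energy. We obtain neither a rate nor an efficient algorithm. The main tool is a version of Szegő's prediction theorem for random operators.

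## 1. Introduction

A reconstruction-based detector hides part of an image, predicts the image from what remains, and scores the residual. Fang et al. (2025) hide Fourier coefficients. They motivate their Demeaned Fourier Sparse (DFS) module by a factor model, interpret the sparsity of its learned mask as a number of retained factors, and report little sensitivity to how the mask is sampled. Their theory concerns a test statistic. It leaves open the question on which the module rests: which masks allow normal images to be reconstructed?

Compressed sensing answers this question for random measurements. Gaussian matrices succeed at the information dimension of the source (Wu & Verdú, 2010; Jalali & Poor, 2017; Rezagah et al., 2017). Randomly chosen frequencies succeed at rates that involve coherence and logarithmic factors (Candès et al., 2006; Berk et al., 2022). These results do not cover a mask that has been learned or fixed in advance.

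We show that, in the local factor models of Definition 2.1, there are no exceptional masks. If $d(X)$ is the rank per pixel of the model, then for **every** measurable mask $M$,

$$
|M|>d(X)\ \Longrightarrow\ \text{exact reconstruction},\qquad
|M|<d(X)\ \Longrightarrow\ \text{positive error for every decoder}.
$$

The mask may be a low-pass disc, a wedge or a nowhere dense set. The loadings are unobserved and may depend on the factors, so the reconstruction problem is nonlinear.

The contributions are of two kinds.

- **Theoretical Contributions.** We prove the threshold above. It rests on a linear theorem: if a finite-range stationary operator has trivial tail and rank greater than $|B|$, then its columns in a single half-space of irrational direction are already complete in $L^2(B)$.
- **Practical Contributions.** Within this model, we find the exact range of mask sizes, apart from its endpoints, for which normal images can be reconstructed and anomalous ones cannot. For open masks we also give a residual guarantee on finite noisy images that needs no model of the anomaly.

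Section 2 defines the model, Section 3 states the theory, and Section 4 treats finite images. Earlier work is discussed in Appendix A, and the proofs are in Appendix B.

## 2. Preliminaries

A *field* is a stationary random family $V=(V_u)_{u\in\mathbb Z^D}$, and $\|V\|^2=E|V_0|^2$. Images correspond to $D=2$. Throughout, $Q$ is a cube of side $n$ with $N=n^D$ pixels. We write $H$ for Shannon entropy and $\mathsf h$ for differential entropy.

### 2.1. Factor Model and Hypotheses

**Definition 2.1.** A *factor field* is a real field of the form

$$
X_u=b_u+\sum_{|v|_\infty\le r}\lambda_{u,v}^{\top}F_{u+v},\qquad F_u\in\mathbb R^k, \tag{1}
$$

such that:

1. the pattern $S_u=(b_u,(\lambda_{u,v})_v)$ takes finitely many values;
2. $\|F\|<\infty$, and $\mathsf h(F_Q)\ge -CN$ for some constant $C$ and all cubes $Q$;
3. $(S,F)$ is a measurable shift-equivariant function of an i.i.d. field $\xi$.

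The fields $S$ and $F$ may depend on each other and may have long-range dependence. The factors act locally, whereas in Fang et al. (2025) they are shared by a whole column.

Write (1) as $X=b+\Lambda F$, and let $\Lambda_Q$ consist of the rows of $\Lambda$ indexed by $Q$. The *dimension* of the model is

$$
d(X)=\lim_{n\to\infty}N^{-1}E\operatorname{rank}\Lambda_Q. \tag{2}
$$

The limit exists by Lemma B.1. Examples include:

- stride-one convolutional networks with i.i.d. Gaussian input, built from ReLU, max-pooling, clipping or thresholding, where $S_u$ records the active affine piece;
- convolutional sparse coding with finitely many finite atoms, Bernoulli locations and Gaussian amplitudes;
- i.i.d. pixels that are Gaussian with probability $p$ and finitely valued otherwise, for which $d=p$.

Under $\mathbb H_0$ the image is a factor field $X$. Under $\mathbb H_A$ it is another factor field $\tilde X$. If the anomaly changes the pattern at a fraction $\pi$ of the pixels, then $|d(\tilde X)-d(X)|\le\pi$.

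For example, add independent Gaussian values on an independent Bernoulli$(\pi)$ set of pixels. Then $d(\tilde X)\ge d(X)+\pi(1-d(X))$. To see this, complete the range of $\Lambda_Q$ to $\mathbb R^Q$ by coordinate vectors, and note that each is added with probability $\pi$.

### 2.2. Masks and Residuals

Let $|\cdot|$ be Lebesgue probability measure on $\mathbb T^D$. A *mask* is a Borel set $M=-M\subset\mathbb T^D$.

The demeaned field $X-EX_0$ has a spectral density, because it is a function of an i.i.d. field. The *masked image* $P_MX$ is obtained by applying the Fourier multiplier $1_M$ to it. Equivalently, $P_MX$ is the $L^2$ limit of finite convolutions whose multipliers converge boundedly in measure to $1_M$. The smallest residual that any decoder can achieve is

$$
e_X(M)=E\operatorname{Var}(X_0\mid P_MX). \tag{3}
$$

### 2.3. Random Operators

For a Borel set $B\subset\mathbb T^D$, let $L^2(B)$ be the space of complex $\ell^2$ sequences whose Fourier transform is supported in $B$. Let $P_B$ be the projection onto it.

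A random operator $A:\ell^2(\mathbb Z^D;\mathbb C^k)\to\ell^2(\mathbb Z^D;\mathbb C^m)$ is *covariant* if its norm is bounded by a constant and shifting the underlying stationary randomness shifts its matrix $A(u,v)$ in both indices. For square $A$, put $\tau(A)=E\operatorname{tr}A(0,0)$. The dimension of a covariant closed subspace is $\tau$ of its projection, and $\operatorname{rk}A$ is the dimension of the closed range of $A$.

Fix $\nu\in\mathbb R^D$ with rationally independent coordinates, and write $u\prec v$ when $\nu\cdot u<\nu\cdot v$. This is a shift-invariant total order, and the line $\mathbb R\nu$ is dense in $\mathbb T^D$.

An operator has *finite range* if $A(u,v)=0$ whenever $|u-v|$ exceeds a constant. It is *causal* if, for some constant $c$, $A(u,v)=0$ whenever $\nu\cdot(u-v)<-c$.

## 3. Asymptotic Theory

### 3.1. Completeness from a Half-Space

Let $G:\ell^2(\mathbb Z^D;\mathbb C^m)\to\ell^2(\mathbb Z^D)$ be a covariant operator of finite range. It has $m$ columns at each site.

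**Proposition 3.1.** *Let $C$ be a causal covariant operator with values in $\ell^2(\mathbb Z^D;\mathbb C^m)$. For every Borel set $B$, the rank of the block operator $[\,C,\ G^*P_{B+\theta}\,]$ is independent of $\theta\in\mathbb T^D$. In particular, so is $\operatorname{rk}(P_{B+\theta}G)$.*

Translating the frequencies is an analytic deformation, so the rank takes a generic value almost everywhere. A small translation is also a perturbation of small rank, so the rank is continuous. Together these facts rule out exceptional positions.

Say that $G$ has *trivial tail* if the $\sigma$-fields generated by its columns at the sites $\{v:\nu\cdot v<t\}$ have trivial intersection as $t\to-\infty$.

**Theorem 3.2.** *Suppose that $G$ has trivial tail and $|B|<\operatorname{rk}G$. Almost surely, for every $t$, no nonzero element of $L^2(B)$ is orthogonal to all the columns of $G$ at sites $v$ with $\nu\cdot v<t$. Consequently, for every Borel set $B$,*

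$$
\operatorname{rk}(P_BG)=\min\{|B|,\operatorname{rk}G\}. \tag{4}
$$

When $G$ is the identity, this is the classical fact that a sequence with a spectral gap is determined by its past. When $G$ is diagonal with i.i.d. Bernoulli$(p)$ entries, it says that the selected characters in a half-space are almost surely complete on any given set of measure less than $p$.

### 3.2. Exact Reconstruction under the Null

Let $X=b+\Lambda F$ and $X'=b'+\Lambda'F'$ be factor fields, possibly with different laws and dictionaries.

**Proposition 3.3.** *Suppose that the underlying i.i.d. fields are coupled in a jointly stationary way. If $|M|>d(X)$ and $P_MX=P_MX'$ almost surely, then $\ker\Lambda^*\subset\ker\Lambda'^*$ almost surely.*

Thus every local linear constraint on the loadings of $X$ also holds for those of $X'$. Theorem 3.2 turns these constraints into a prediction of $X-X'$ from its past. The difference then has zero entropy, which forces it to be constant.

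**Theorem 3.4 (Main theorem).** *Let $X$ be a factor field, and let $M$ be any mask with $|M|>d(X)$.*

*(a) If a factor field $X'$ is jointly stationary with $X$ and $P_MX'=P_MX$ almost surely, then $X'-EX'_0=X-EX_0$ almost surely.*

*(b) There is a measurable shift-equivariant map $\Psi$ with $X=\Psi(P_MX)$ almost surely. In particular, $e_X(M)=0$.*

Part (a) places no restriction on $d(X')$.

Some restrictions on the model are necessary. If $b$ could take arbitrary values, it could be a Gaussian field with spectrum outside $M$, and the rank would be zero. Periodicity is also an obstruction. Put i.i.d. Gaussians on a random coset of $2\mathbb Z\times\mathbb Z^{D-1}$ and zeros elsewhere. The dimension is $1/2$, but every mask of measure less than one that is invariant under translation by $(1/2,0,\dots,0)$ fails. Condition 3 excludes this example.

The theorem has no analogue for pixel masks. An i.i.d. binary image has dimension zero, yet none of its pixels is determined by the others.

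### 3.3. Lower Bound and Global Power

**Theorem 3.5.** *Let $X$ be a factor field and $0<\delta<d(X)$. There is $c>0$ such that:*

*(a) for all large $n$, every matrix $A$ of rank at most $\delta N$ satisfies $E|X_Q-E[X_Q\mid AX_Q]|^2\ge cN$;*

*(b) every mask with $|M|<\delta$ satisfies $e_X(M)\ge c$.*

So no linear encoder has a lower threshold than an arbitrary Fourier mask.

**Corollary 3.6.** *Let $X$ and $\tilde X$ be factor fields, and suppose that $|M|\notin\{d(X),d(\tilde X)\}$. Then $e_X(M)=0$ and $e_{\tilde X}(M)>0$ hold together if and only if*

$$
d(X)<|M|<d(\tilde X).
$$

*In that case, with $\Psi$ from Theorem 3.4, the statistic*

$$
\hat D_n=N^{-1}\sum_{u\in Q}\big(x_u-\Psi(P_Mx)_u\big)^2
$$

*is almost surely zero under $\mathbb H_0$. Under $\mathbb H_A$ it converges almost surely to a limit in $[e_{\tilde X}(M),\infty]$.*

Above $d(\tilde X)$, the masked image determines the anomalous image as well. In that regime only the decoder can keep anomalies from being reproduced.

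## 4. Methodology

Let $X$ be centered, and let $x\in\mathbb R^Q$ be a finite test image with periodic indices. The detector has three steps.

**Masking.** Keep the discrete Fourier coefficients $j$ of $x$ with $j/n\in M$.

**Reconstruction.** Multiply the coefficients by $\chi(j/n)$, where $\chi$ is continuous and supported in $M$, and invert the transform. Call the result $\chi\circledast x$. Slide a bounded Lipschitz function $\psi$ of a finite window over it to obtain $y=\psi(\chi\circledast x)$.

**Residual.** Divide $Q$ into tiles $T$ of side $\ell$. Let $\mathcal K$ be the support of the law of a normal tile, and let $\hat x_T$ be a nearest point of $\mathcal K$ to $y_T$. The anomaly map is $x-\hat x$.

**Theorem 4.1.** *Let $X$ be a centered factor field and $M$ an open mask with $|M|>d(X)$. Fix $\ell$ and $\varepsilon,K>0$. There are $\chi$, $\psi$, $\sigma>0$ and $r_0$, independent of $n$, such that the following holds for all large multiples $n$ of $\ell$.*

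*Let the image $x$ and the defect set $\mathcal A\subset Q$ depend on $X$ arbitrarily, subject to*

$$
E|x|^2\le KN,\qquad E\sum_{u\notin\mathcal A}(x_u-X_u)^2\le\sigma^2N. \tag{5}
$$

*Then $|x_T-\hat x_T|\ge\operatorname{dist}(x_T,\mathcal K)$ on every tile, and*

$$
E\sum_{T:\ \operatorname{dist}(T,\mathcal A)>r_0}|x_T-\hat x_T|^2\le\varepsilon N .
$$

The first inequality holds by construction. The second bounds false alarms away from the defect, at a noise level that does not shrink as the image grows.

## 5. Conclusion

For factor fields, the threshold for reconstruction from a Fourier mask is the rank per pixel, and it is the same for every mask. The theorem does not settle the case $|M|=d(X)$, and it does not cover strided generators or general smooth activations. It is also qualitative: the noise tolerance and the window size depend on the model and on the mask. These are the quantities that learning a mask can still improve.

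## A. Related Work

**Masked Anomaly Detection.** Zavrtanik et al. (2021) mask pixels, and Fang et al. (2025) mask frequencies. Bauer (2026) studies reconstruction as a projection onto normal data, which is also the role of the last step in Section 4.

**Compressed Sensing at the Information Dimension.** Wu & Verdú (2010) treat memoryless sources. Jalali & Poor (2017) and Rezagah et al. (2017) treat stationary sources under Gaussian measurements, and Gutman & Śpiewak (2025) prove a converse for these measurements under mixing and regularity conditions. Javanmard & Montanari (2012) reach the optimal rate empirically with random Gabor coefficients. The Fourier guarantees of Berk et al. (2022) and Plan et al. (2026) are quantitative, but they randomize at least part of the mask. Theorem 3.4 attains the exact threshold for each fixed mask.

**Deterministic Sampling.** For one interval in one dimension, completeness of exponentials is governed by a density (Beurling & Malliavin, 1967), and sparse super-resolution has a similar theory (Donoho, 1992). On a cyclic group of prime order, any $2s$ frequencies determine an $s$-sparse vector (Tao, 2005), but that result gives no noise tolerance uniform in the group size. Olevskii & Ulanovskii (2008) and Matei & Meyer (2010) construct special sampling sets that serve many spectra. Lyons (2003) obtains complete random sets of characters from a determinantal law adapted to the spectrum. In Theorem 3.2 the law is not adapted to the spectrum, and the columns need not be coordinate vectors.

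**Prediction and Entropy.** Half-space prediction is due to Helson & Lowdenslager (1958), and spectral gaps of finitely valued processes are studied by Borichev et al. (2017). The finitely valued case of Theorem 3.4 follows from classical prediction theory and the disjointness argument of Furstenberg (1967). Our proofs also use the subharmonicity of operator determinants (Brown, 1986), a Wold-type construction in the spirit of Arveson (1967), and the boundary argument of Elek (2003). We prove the forms that we need.

## B. Proofs

### B.1. Auxiliary Results

Covariant operators form a finite von Neumann algebra with faithful normal trace $\tau$. We use the following standard properties of its rank; see Lück (2002).

- **(R1)** $\operatorname{rk}A=\operatorname{rk}A^*$ and $\operatorname{rk}P_B=|B|$. Rank is subadditive, and the rank of a product is at most that of either factor.
- **(R2)** Nested covariant closed subspaces of equal dimension coincide almost surely.
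- **(R3)** $\operatorname{rk}A$ is the mass of $(0,\infty)$ under the spectral distribution of $A^*A$ with respect to $\tau$. For continuous $\phi$, the map $A\mapsto\tau(\phi(A^*A))$ is continuous on norm-bounded sets in the norm $\|A\|_2=\tau(A^*A)^{1/2}$. Hence rank is lower semicontinuous on such sets.

A finite-range covariant operator also acts on fields that are jointly stationary with it, and

$$
\|AV\|\le\|A\|\,\|V\|. \tag{6}
$$

To see this, apply the $\ell^2$ bound on a large cube and take expectations.

**Lemma B.1.** *The limit (2) exists and equals $\operatorname{rk}\Lambda$.*

*Proof.* Let $\mathcal C_Q$ be the space of vectors in $\ker\Lambda^*$ that are supported in $Q$. It is determined by $S_Q$, and $\dim\mathcal C_Q=N-\operatorname{rank}\Lambda_Q$. If $\Pi$ is the projection onto $\ker\Lambda^*$, then

$$
\dim\mathcal C_Q\le\operatorname{tr}(1_Q\Pi1_Q)\le\dim(1_Q\ker\Lambda^*)\le\dim\mathcal C_Q+O(n^{D-1}).
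$$

For the last inequality, each column of $\Lambda$ has support of diameter at most $2r$. So if $a\in\ker\Lambda^*$ vanishes at the pixels of $Q$ within distance $2r$ of $Q^c$, then $1_Qa\in\mathcal C_Q$. Finally, $E\operatorname{tr}(1_Q\Pi1_Q)=N(1-\operatorname{rk}\Lambda)$. ∎

**Lemma B.2.** *Let $\rho$ and $S$ be finitely valued fields, jointly stationary with an i.i.d. field $\xi$. Suppose that for every $w\succ0$, the variable $\rho_0$ is a function of $(\rho_{\prec0},S_{\prec-w})$. Then $\rho$ is independent of $\xi$.*

*Proof.* Write $\bar H$ for entropy per pixel. Jointly stationary finitely valued fields satisfy Pinsker's formula

$$
\bar H(\alpha,\beta)=\bar H(\alpha)+H(\beta_0\mid\beta_{\prec0},\alpha). \tag{7}
$$

Indeed, expand $H(\beta_Q\mid\alpha_Q)$ by the chain rule in the order $\prec$, and apply martingale convergence to the pixels far from the boundary.

The field $(\rho_u,S_{u-w})_u$ has the same entropy per pixel as $(\rho,S)$. By (7) with trivial $\alpha$,

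$$
\begin{aligned}
\bar H(\rho,S)&=H(\rho_0\mid\rho_{\prec0},S_{\prec-w})+H(S_{-w}\mid\rho_{\preceq0},S_{\prec-w})\\
&=H(S_0\mid\rho_{\preceq w},S_{\prec0}).
\end{aligned}
$$

As $\nu\cdot w\to\infty$, the last expression tends to $H(S_0\mid S_{\prec0},\rho)=\bar H(\rho,S)-\bar H(\rho)$. Thus $\bar H(\rho)=0$.

Let $\phi$ be any finite pixelwise quantization of $\xi$. Then

$$
H(\phi_0)=\bar H(\phi)\le\bar H(\rho,\phi)=H(\phi_0\mid\phi_{\prec0},\rho).
$$

Hence each $\phi_u$ is independent of $(\phi_{\prec u},\rho)$, and $\phi$ is independent of $\rho$. Refining the quantization finishes the proof. ∎

The pattern $S$ of a factor field therefore has trivial tail. Indeed, the shifts of the indicator of a tail event form a field $\rho$ to which Lemma B.2 applies. This field is a function of $\xi$ and is independent of $\xi$, so it is constant. It follows that **every finite-range operator whose columns are local functions of $S$ has trivial tail.**

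### B.2. Proof of Proposition 3.1

Choose one causality constant $c$ for both $C$ and $G^*$. For $\operatorname{Im}z\ge0$, define

$$
C_z(u,v)=e^{2\pi iz(\nu\cdot(u-v)+c)}\,C(u,v),
$$

and define $(G^*)_z$ in the same way. For real $s$ we have $C_s=e^{2\pi isc}U_sCU_s^*$, where $U_s$ is multiplication by $e^{2\pi is\,\nu\cdot u}$.

By causality, $\nu\cdot(u-v)+c\ge0$ at every nonzero entry. So $C_z$ is the Poisson integral of $(C_s)_{s\in\mathbb R}$, and $\|C_z\|\le\|C\|$. Being bounded and entrywise analytic, it is norm analytic for $\operatorname{Im}z>0$. By dominated convergence it is $\|\cdot\|_2$-continuous for $\operatorname{Im}z\ge0$.

The same properties hold for

$$
A(z)=[\,C_z,\ (G^*)_zP_B\,].
$$

Let $L$ bound its norm. Conjugation by $U_s$ preserves $\tau$, so

$$
\varphi(s):=\operatorname{rk}A(s)=\operatorname{rk}[\,C,\ G^*P_{B-s\nu}\,].
$$

By (R1), replacing $B$ by $B'$ changes $\operatorname{rk}[C,G^*P_B]$ by at most $|B\triangle B'|$. This rank is thus continuous under translations of $B$, and in particular $\varphi$ is continuous.

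For any analytic family $T(z)$ of covariant operators, differentiation gives

$$
\partial_z\partial_{\bar z}\,\tau\log(1+T^*T)
=\tau\big((1+T^*T)^{-1}T'^*(1+TT^*)^{-1}T'\big)\ge0. \tag{8}
$$

Fix a compact interval $J\subset\mathbb R$ of positive length. Let $w(z)>0$ be its harmonic measure in the upper half-plane, and let $\tilde w$ be a harmonic conjugate. For $t>1$, apply (8) to $T=t^{(w+i\tilde w)/2}A$. The function

$$
\Phi_t(z)=\tau\log\big(1+t^{w(z)}A(z)^*A(z)\big)
$$

is bounded and subharmonic. It is continuous up to $\mathbb R$, except at the endpoints of $J$.

Its boundary values are at most $(\max_J\varphi)\log(1+tL^2)$ on $J$. Off $J$ they are bounded independently of $t$. The maximum principle yields

$$
\Phi_t(z)\le w(z)\,(\max_J\varphi)\log(1+tL^2)+O(1).
$$

Divide by $\log t$ and let $t\to\infty$. By (R3), the left side tends to $w(z)\operatorname{rk}A(z)$. Hence $\operatorname{rk}A(z)\le\max_J\varphi$.

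Shrinking $J$ to a point $s$ gives $\operatorname{rk}A(z)\le\varphi(s)$. Letting $z$ tend to a real point $s'$ gives $\varphi(s')\le\varphi(s)$, by lower semicontinuity. So $\varphi$ is constant. Since $\mathbb R\nu$ is dense in $\mathbb T^D$, continuity proves the proposition. The last assertion is the case $C=0$. ∎

### B.3. Proof of Theorem 3.2

**Step 1: the remote past is a frequency band.** Let $\mathcal H_t\subset L^2(B)$ be the closed span of the vectors $P_Ba$, where $a$ runs over the columns of $G$ at sites with $\nu\cdot v<t$.

The projection onto $\bigcap_t\mathcal H_t$ is tail measurable, hence deterministic. It is also covariant, so it commutes with shifts. It is therefore $P_{B_0}$ for some $B_0\subset B$. We must show that $B_1=B\setminus B_0$ is null. Suppose that it is not.

Define

$$
\mathcal N=\overline{G^*L^2(B_1)},\qquad
\mathcal N_t=\{f\in\mathcal N:\ f_v=0\text{ whenever }\nu\cdot v<t\}.
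$$

As $t\to-\infty$, the spaces $L^2(B)\ominus\mathcal H_t$ increase to a dense subspace of $L^2(B_1)$. The operator $G^*$ maps $L^2(B)\ominus\mathcal H_t$ into $\mathcal N_t$. Thus $\bigcup_t\mathcal N_t$ is dense in $\mathcal N$. Also $\bigcap_t\mathcal N_t=\{0\}$.

**Step 2: $\mathcal N$ is the closed range of a causal operator.** Let $\zeta$ be uniform on $[0,1)$ and independent of $G$. The slabs

$$
L_j=\{v:\ \zeta+j\le\nu\cdot v<\zeta+j+1\}
$$

form a stationary random partition. Let $\Pi_j$ be the projection onto $\mathcal W_j=\mathcal N_{\zeta+j}\ominus\mathcal N_{\zeta+j+1}$. By Step 1, $\mathcal N=\bigoplus_j\mathcal W_j$.

The operator $C=\sum_j\Pi_j1_{L_j}$ is covariant. It is a contraction, because it maps different slabs into orthogonal subspaces. It is causal with $c=1$.

An element of $\mathcal W_j$ that is orthogonal to the range of $\Pi_j1_{L_j}$ vanishes on $L_j$. It then belongs to $\mathcal N_{\zeta+j+1}$, so it is zero. Hence the closed range of $C$ is $\mathcal N$.

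**Step 3: translation.** We have $\operatorname{rk}[C,G^*P_{B_1}]=\dim\mathcal N$. By Proposition 3.1 and (R2), for each $\theta$,

$$
G^*L^2(B_1+\theta)\subset\mathcal N\quad\text{almost surely}.
$$

Countably many translates of $B_1$ cover $\mathbb T^D$ up to a null set. So $\mathcal N$ contains the whole range of $G^*$, and

$$
\operatorname{rk}G\le\dim\mathcal N\le|B_1|\le|B|.
$$

This contradicts the hypothesis. Therefore $\mathcal H_t=L^2(B)$ for every $t$.

This proves (4) when $|B|<\operatorname{rk}G$. Otherwise, apply that case to subsets of $B$ whose measure increases to $\operatorname{rk}G$. ∎

### B.4. Proof of Proposition 3.3

Center both fields, and rescale them by a common constant so that $\|\Lambda\|,\|\Lambda'\|\le1$. Put $R=X-X'$, $\bar S=(S,S')$ and $d=d(X)$.

**Step 1: the range of $P_M\Lambda'$ lies in the closed range of $P_M\Lambda$.** Let $\Pi$ be the projection onto $L^2(M)\cap\ker\Lambda^*$. The claim is that $\Pi\Lambda'=0$. Suppose instead that $\|\Pi\Lambda'\|_2^2=2\kappa>0$.

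Let $p$ be an even trigonometric polynomial with $0\le p\le1$, regarded as a convolution. Set

$$
A=(1-p\Lambda\Lambda^*p)^jp .
$$

This is a real contraction of finite range, and its entries are local functions of $S$. It satisfies

$$
\|A\Lambda\|\le\sup_{0\le x\le1}x(1-x^2)^j\le j^{-1/2}.
$$

Put $K=A\Lambda'$ and $g=A(b-b')$. Then $KF'-g=A\Lambda F-AR$, so (6) gives

$$
\|KF'-g\|\le j^{-1/2}\|F\|+\|pR\|.
$$

Let $p\to1_M$ in measure, and then let $j\to\infty$. The right side tends to zero, because $P_MR=0$. At the same time $A\to\Pi$ in $\|\cdot\|_2$. So for every $\varepsilon>0$ there are a finite-range contraction $K$ and a field $g$, both local functions of $\bar S$, with

$$
\|K\|_2^2\ge\kappa,\qquad\|KF'-g\|\le\varepsilon .
$$

Keep the $N-o(N)$ rows that involve only $\bar S_Q$ and $F'_Q$, and call the results $K_Q$ and $g_Q$. Given $\bar S_Q$, compare the law of $F'_Q$ with the Gaussian density proportional to

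$$
\exp\big(-\tfrac12|x|^2-\tfrac1{2\varepsilon^2}|K_Qx-g_Q|^2\big).
$$

If $F'_u\in\mathbb R^{k'}$, the integral of this function is at most $(2\pi)^{k'N/2}\det(1+\varepsilon^{-2}K_Q^\top K_Q)^{-1/2}$. Gibbs' inequality gives

$$
\begin{aligned}
\mathsf h(F'_Q\mid\bar S_Q)&\le C_1N-\tfrac12E\log\det(1+\varepsilon^{-2}K_Q^\top K_Q)\\
&\le C_1N-\tfrac\kappa2\,(N-o(N))\log(1+\varepsilon^{-2}).
\end{aligned}
$$

Here we used $\log(1+tx)\ge x\log(1+t)$ for $0\le x\le1$. On the other hand,

$$
\mathsf h(F'_Q\mid\bar S_Q)\ge\mathsf h(F'_Q)-H(\bar S_Q)\ge-C_2N .
$$

Neither $C_1$ nor $C_2$ depends on $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives a contradiction.

**Step 2: removing the mask.** Put $G=[\Lambda,\Lambda']$ and $\mathcal V(B)=\overline{G^*L^2(B)}$. By Lemma B.1 and (4) applied to $\Lambda$,

$$
\dim\mathcal V(B)=\operatorname{rk}(P_BG)\ge\operatorname{rk}(P_B\Lambda)=\min\{|B|,d\}.
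$$

Step 1 gives $\dim\mathcal V(M)=d$. Proposition 3.1 needs no tail assumption, so it applies to $G$ and gives $\dim\mathcal V(M+\theta)=d$ for every $\theta$.

If $\theta$ and $\theta'$ are close, then $B=(M+\theta)\cap(M+\theta')$ has measure greater than $d$. The space $\mathcal V(B)$ has dimension at least $d$ and lies in both $\mathcal V(M+\theta)$ and $\mathcal V(M+\theta')$. By (R2), the three spaces coincide.

Since $\mathbb T^D$ is connected, $\mathcal V(M+\theta)=\mathcal V(M)$ almost surely for each $\theta$. Covering the torus by countably many translates gives $\operatorname{rk}G=d=\operatorname{rk}\Lambda$. By (R2), the range of $\Lambda'$ lies in the closed range of $\Lambda$. Take orthogonal complements. ∎

### B.5. Proof of Theorem 3.4

**(a)** Extend the coupling to $(\xi,\xi')$ by drawing $\xi$ given $X$ and $\xi'$ given $X'$, conditionally independently. The extended coupling is stationary. Center both fields, and put $R=X-X'$ and $\bar S=(S,S')$.

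**Step 1: common local constraints.** By (2), we can fix a cube $Q$ with $E\dim\mathcal C_Q>(1-|M|)N$. Let $G$ be the operator whose columns at site $v$ are the orthogonal projections onto $\mathcal C_{v+Q}$ of the coordinate vectors of $v+Q$.

These columns are real, have norm at most one, and are functions of $S_{v+Q}$. So $G$ has finite range and trivial tail. Its range contains $\mathcal C_Q$. Taking the trace over $Q$ of the projection onto its closed range gives

$$
\operatorname{rk}G\ge N^{-1}E\dim\mathcal C_Q>|M^c|. \tag{9}
$$

By Proposition 3.3, each column $a$ at site $v$ satisfies $\Lambda^*a=0$ and $\Lambda'^*a=0$. Hence

$$
\langle a,R\rangle=\langle a,b-b'\rangle\quad\text{is a function of }\bar S_{v+Q}. \tag{10}
$$

**Step 2: the difference has no innovations.** Partition $\mathbb R$ into finitely many intervals, and let $\rho_u$ be the interval containing $R_u$. Fix $w\succ0$ and define

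$$
\mathcal F_u^-=\sigma(\rho_{\prec u},\bar S_{\prec u-w}),\qquad
\mathcal F_u=\mathcal F_u^-\vee\sigma(\rho_u),\qquad
\Delta_u=E[\,\cdot\mid\mathcal F_u]-E[\,\cdot\mid\mathcal F_u^-].
$$

If $u\prec u'$, then $\mathcal F_u\subset\mathcal F_{u'}^-$. So the $\Delta_u$ are mutually orthogonal projections. The random sequence $f_v=\Delta_0R_v$ has three properties.

First, $f\in\ell^2$ almost surely. Indeed, by stationarity,

$$
E\sum_vf_v^2=\sum_vE(\Delta_{-v}R_0)^2\le ER_0^2 .
$$

Second, $f\in L^2(M^c)$. For a finite convolution $p$ we have $(pf)_v=\Delta_0(pR)_v$. Letting $p\to1_M$ boundedly in measure gives $(P_Mf)_v=\Delta_0(P_MR)_v=0$.

Third, $f$ is orthogonal to every column $a$ of $G$ at a site $v$ with $\nu\cdot v$ below a fixed constant. For such $v$, both $a$ and $\langle a,R\rangle$ are $\mathcal F_0^-$-measurable by (10). Thus $\langle a,f\rangle=\Delta_0\langle a,R\rangle=0$.

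By (9) and Theorem 3.2 with $B=M^c$, we get $f=0$ almost surely.

**Step 3: the difference vanishes.** Since $f_0=0$, the variable $E[R_0\mid\mathcal F_0]$ is $\mathcal F_0^-$-measurable. It lies in the interval $\rho_0$, so $\rho_0$ is $\mathcal F_0^-$-measurable too.

This holds for every $w\succ0$. By Lemma B.2, $\rho$ is independent of $\xi$, and it is also independent of $\xi'$. The partition was arbitrary, so $R_0$ is independent of $X_0$ and independent of $X_0'$. Therefore

$$
ER_0^2=E[R_0X_0]-E[R_0X_0']=0 .
$$

**(b)** Draw $X$ and $X'$ conditionally independently given the same masked image. This coupling is stationary, so (a) gives

$$
2e_X(M)=E(X_0-X_0')^2=0 .
$$

Thus $X_0$ is almost surely a Borel function of $P_MX$. Its shifts define $\Psi$. ∎

### B.6. Proof of Theorem 4.1

**Lemma B.3.** *Let $X$ be a centered factor field, $M$ a mask, and $U\supset M$ an open mask. Let $\eta>e_X(M)$ and $K>0$. There are an even continuous $\chi$ with compact support in $U$, a bounded Lipschitz local function $\psi$, and constants $\sigma,r_0>0$ such that, for large $n$, condition (5) implies*

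$$
E\sum_{u:\ \operatorname{dist}(u,\mathcal A)>r_0}\big(\psi(\chi\circledast x)_u-X_u\big)^2\le\eta N .
$$

*Proof.* Bounded Lipschitz functions of finitely many coordinates are dense in $L^2$. So we can choose $\psi$ and $\gamma>0$ with $\|\psi(P_MX)-X\|\le\sqrt\eta-4\gamma$. Sliding $\psi$ is $L$-Lipschitz on fields and on finite images, with $L\ge1$ independent of $n$.

By regularity of the spectral measure, choose $\chi$ as in the statement with $0\le\chi\le1$ and $L\|\chi X-P_MX\|\le\gamma/2$. Choose a Fejér mean $p$ of $\chi$ with

$$
L\|p-\chi\|_\infty\max\{\sqrt K,\|X\|\}\le\gamma/2 .
$$

Then $\|\psi(pX)-X\|\le\sqrt\eta-3\gamma$. Let $r_0$ bound the range of $\psi\circ p$, and put $\sigma=\gamma/L$.

The images $\psi(p\circledast X_Q)$ and $\psi(pX)_Q$ agree outside $O(n^{D-1})$ boundary pixels. For large $n$, the root mean square error of the former is therefore at most $\sqrt\eta-2\gamma$.

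Let $\tilde x$ equal $X$ on $\mathcal A$ and $x$ elsewhere. Replacing $X_Q$ by $\tilde x$ adds at most $L\sigma=\gamma$ to the error. Replacing $\tilde x$ by $x$ changes nothing farther than $r_0$ from $\mathcal A$. Replacing $p$ by $\chi$ adds at most $\gamma/2$. ∎

For the theorem, take $U=M$ and $\eta=\varepsilon/16$, which is allowed by Theorem 3.4. Decrease $\sigma$ so that $\sigma^2\le\varepsilon/4$.

The first inequality holds because $\hat x_T\in\mathcal K$. Since $X_T\in\mathcal K$ almost surely,

$$
|x_T-\hat x_T|\le|x_T-X_T|+2|y_T-X_T|.
$$

The expected sum of squares over the stated tiles is at most $(2\sigma^2+8\eta)N\le\varepsilon N$. ∎

### B.7. Proof of Theorem 3.5

**(a)** Fix $d'\in(\delta,d(X))$. Because $\Lambda$ has finite range,

$$
N^{-1}E\operatorname{tr}(\Lambda_Q\Lambda_Q^\top)^j\to\tau\big((\Lambda\Lambda^*)^j\big)\qquad\text{for every }j .
$$

So the expected spectral distributions converge weakly. By Lemma B.1 and (R3), there is $s>0$ such that, for large $n$, the expected number of singular values of $\Lambda_Q$ above $s$ is at least $d'N$.

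Let $V$ be the intersection of $\ker(A\Lambda_Q)$ with the span of the corresponding right singular vectors. It is a function of $S_Q$, and $E\dim V\ge(d'-\delta)N$.

Let $Z$ be the vector of factors in the $r$-enlargement of $Q$. Split it as $Z=Z_1+Z_2$, with $Z_1\in V^\perp$ and $Z_2\in V$. Put $W=Z_2-E[Z_2\mid S_Q,Z_1]$.

Given $S_Q$, compare $Z_1$ with a standard Gaussian on $V^\perp$, and $W$ with a Gaussian of variance $1/t$ on $V$. For $t\ge1$, Gibbs' inequality gives

$$
-C_1N\le\mathsf h(Z\mid S_Q)\le C_2N+\tfrac t2E|W|^2-\tfrac12(d'-\delta)N\log t .
$$

The constants do not depend on $A$, $n$ or $t$. A sufficiently large fixed $t$ gives $E|W|^2\ge c'N$ with $c'>0$.

The measurement $AX_Q$ is a function of $(S_Q,Z_1)$. Hence

$$
E|X_Q-E[X_Q\mid AX_Q]|^2\ge E|\Lambda_QW|^2\ge s^2c'N .
$$

**(b)** Center $X$, and choose an open mask $U\supset M$ with $|U|<\delta$. Apply Lemma B.3 with $x=X_Q$ and $\mathcal A=\varnothing$.

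The support of $\chi$ is compact and has measure less than $\delta$. For large $n$, the map $x\mapsto\chi\circledast x$ therefore has rank at most $\delta N$. Part (a) gives $\eta\ge c$ for every $\eta>e_X(M)$. ∎

### B.8. Proof of Corollary 3.6

The equivalence follows from Theorems 3.4 and 3.5, applied to both fields. Under $\mathbb H_0$, every summand of $\hat D_n$ vanishes almost surely.

The field $\tilde X$ is ergodic, since it is a shift-equivariant function of an i.i.d. field. Under $\mathbb H_A$, the ergodic theorem gives

$$
\hat D_n\to E\big(\tilde X_0-\Psi(P_M\tilde X)_0\big)^2\ge e_{\tilde X}(M)
$$

almost surely. ∎
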